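# A Short Proof of the Regret Bound for Expected Improvement over the Best-Observed Value

Claude

*Autonomous unpublished manuscript*

## Abstract

Expected improvement (EI) is commonly run with the best noisy observation as its incumbent and stopped when its value drops below a threshold $\kappa$. Nguyen et al. (2017) stated that this algorithm has cumulative regret $\mathcal O(\sqrt{T\beta_T\gamma_T})$, and $\mathcal O(\sqrt{T(\log T)^{d+4}})$ for the squared exponential kernel. Their argument uses a uniform confidence band and a variance lemma now known to be incorrect. We give a short, self-contained proof that uses neither. It sums one inequality for the increments of the incumbent and never examines the posterior at the optimum. The proof covers all sub-Gaussian noise and lowers the exponent $d+4$ to $d+2$. Two examples explain how the constant depends on $\kappa$ and on the norm of the objective.

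## 1. Introduction

Bayesian optimization (BO) searches for the maximum of an expensive function $f$ by fitting a Gaussian process (GP) to noisy evaluations. The EI rule (Mockus et al., 1978; Jones et al., 1998) selects the point with the largest expected excess over an *incumbent*. The cheapest incumbent is the best-observed value $y^{\max}$, and it is natural to end the search once EI is below a small constant $\kappa$.

Theorem 4 of Nguyen et al. (2017) gives a sublinear regret rate for this procedure. Its proof compares EI at the selected point with EI at a maximizer $x^*$. The comparison needs the confidence theorem of Srinivas et al. (2010), and it leaves a sum of posterior variances at $x^*$. Their Lemma 7 bounds this sum by the information gain, but the sum can grow linearly if the algorithm stays away from $x^*$. The error was noted by Tran-The et al. (2022).

We prove the theorem without this comparison. While EI is at least $\kappa$, the incumbent cannot lie far above the predicted value of the next point. If the prediction is accurate and its variance is small, the next observation raises the incumbent by a definite amount on average. The incumbent has little room to rise, so the number of evaluations is controlled by the total prediction error and variance. The chain rule for a Gaussian density controls both.

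The proof has three short lemmas, against seven in the original. Its only concentration tool is Markov's inequality. The growth rate of the information gain, which already appears in the original statement, is the only result we import.

We obtain both rates stated in the theorem, with $f$ and $\kappa$ fixed as they are there. The original *proof* ends with an explicit inequality whose leading constant depends on neither. Section 5 shows that this inequality is false, even for Gaussian noise.

**Algorithm 1** EI over the best-observed value with threshold $\kappa$.

1. Evaluate $n_0\ge1$ initial points $x_1,\dots,x_{n_0}$.
2. For $t=n_0+1,n_0+2,\dots$, choose $x_t\in\arg\max_x\alpha_t^{\mathrm{EI}}(x)$. If $\alpha_t^{\mathrm{EI}}(x_t)<\kappa$, stop. Otherwise observe $y_t$ and update the GP.

## 2. Bayesian Optimization

Let $\mathcal X\subset\mathbb R^d$ be compact and let $k$ be a continuous kernel with $k(x,x)=1$. The objective belongs to the reproducing kernel Hilbert space (RKHS) of $k$. We write $B=\|f\|_k$, so that $|f|\le B$.

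**Observations.** We observe $y_t=f(x_t)+\varepsilon_t$. Let $\mathbb E_{t-1}$ denote expectation given the past, including $x_t$. The noise is sub-Gaussian with parameter $\rho>0$:
$$\mathbb E_{t-1}e^{\theta\varepsilon_t}\le e^{\theta^2\rho^2/2}\qquad\text{for all }\theta\in\mathbb R.\tag{1}$$
In particular, $\mathbb E_{t-1}\varepsilon_t=0$ and $\mathbb E_{t-1}\varepsilon_t^2\le\rho^2$. Nguyen et al. refer both to $\mathcal N(0,\sigma^2)$ noise and to centered noise bounded by $\sigma$. Each satisfies (1) with $\rho=\sigma$.

Write $u^+=\max\{u,0\}$, and let $\nu\ge0$ be any constant with $\mathbb E_{t-1}\varepsilon_t^+\ge\nu$ for all $t$. This adds no assumption, since $\nu=0$ is allowed. For $\mathcal N(0,\sigma^2)$ noise we can take $\nu=\sigma/\sqrt{2\pi}$.

**Surrogate model.** The GP has prior mean zero and noise variance $\sigma^2>0$. With $\mathbf K_t=[k(x_i,x_j)]_{i,j\le t}$ and $\mathbf k_t(x)=[k(x_i,x)]_{i\le t}$, its posterior mean and variance are
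$$\mu_t(x)=\mathbf k_t(x)^\top(\mathbf K_t+\sigma^2I)^{-1}\mathbf y_{1:t},\qquad 
\sigma_t^2(x)=1-\mathbf k_t(x)^\top(\mathbf K_t+\sigma^2I)^{-1}\mathbf k_t(x).$$
The proof uses them only at the selected points, where we abbreviate
$$m_t=\mu_{t-1}(x_t),\qquad s_t=\sigma_{t-1}(x_t)\le1,\qquad v_t=\sigma^2+s_t^2,\qquad e_t=m_t-f(x_t).$$

## 3. Expected Improvement over the Best-Observed Value

Let $Z$ be a standard normal variable with density $\phi$, and let $y_t^{\max}=\max_{i\le t}y_i$. The acquisition function is
$$\alpha_t^{\mathrm{EI}}(x)=\mathbb E_Z\big(\mu_{t-1}(x)+\sigma_{t-1}(x)Z-y_{t-1}^{\max}\big)^+ .$$

### 3.1. Existing Analyses

Bull (2011) obtains convergence rates for EI without noise, and already uses the fact that the total improvement of the incumbent is bounded. Wang et al. (2026) study cumulative regret, also with exact observations. With noise, Wang and de Freitas (2014) and Tran-The et al. (2022) analyze variants whose incumbent is a posterior mean. Wang et al. (2025) treat $y^{\max}$ when $f$ is drawn from the GP prior. They show that either the cumulative regret is sublinear or a noisy simple regret converges quickly.

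The closest argument to ours is that of Xie et al. (2026), who bound the stopping time of thresholded EI by the total available improvement. In their setting $f$ is drawn from the model and observed exactly, so EI is the true conditional mean of the next improvement. That identity is unavailable for a fixed $f$ observed with noise. None of these results gives the theorem of Nguyen et al., and we know of no earlier complete proof of it.

### 3.2. The Stopping Condition

Fix $0<\kappa\le1/\sqrt{2\pi}$ and put
$$C=\log\frac1{2\pi\kappa^2},\qquad\lambda=\sqrt{C+\log4},\qquad\text{so that}\quad\phi(\lambda)=\kappa/2 .$$
Let $N\le\infty$ be the number of evaluations made by Algorithm 1. To have all variables defined for every $t$, we regard the run as the first $N$ steps of the process that never stops.

The next lemma is our only use of EI. Its first step is a variant of Lemma 8 of Nguyen et al. that keeps a margin of $\kappa/2$.

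**Lemma 1** *If $\alpha_t^{\mathrm{EI}}(x_t)\ge\kappa$, then*
$$(\varepsilon_t+\kappa/2)^+\le y_t^{\max}-y_{t-1}^{\max}+|e_t|+\lambda s_t.\tag{2}$$

**Proof** Since $s_t\le1$ and $\mathbb E(Z-\lambda)^+\le\mathbb E[Z\mathbf 1_{Z>\lambda}]=\phi(\lambda)$, we have
$$\kappa\le\alpha_t^{\mathrm{EI}}(x_t)\le(m_t+\lambda s_t-y_{t-1}^{\max})^++\kappa/2 .$$
Hence $\kappa/2\le m_t+\lambda s_t-y_{t-1}^{\max}$. Adding $\varepsilon_t\le y_t^{\max}-f(x_t)$ shows that $\varepsilon_t+\kappa/2$ is at most the right side of (2). That side is also nonnegative. ■

## 4. Regret Rate for EI with Stopping Condition

The cumulative regret is $R_T=\sum_{t\le T}\big(f(x^*)-f(x_t)\big)$. Below, $\lesssim$ hides a factor that depends only on $\sigma$, $\rho$ and $n_0$.

**Definition 2** (Srinivas et al., 2010) *The maximum information gain is*
$$\gamma_T=\max_{x_1,\dots,x_T\in\mathcal X}\tfrac12\log\det(I+\sigma^{-2}\mathbf K_T).$$

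Note that $\gamma_T\ge\gamma_1=\frac12\log(1+\sigma^{-2})$, so $1\lesssim\gamma_T$. For the squared exponential kernel, $\gamma_T=\mathcal O((\log T)^{d+1})$ (Srinivas et al., 2010, Theorem 5).

**Theorem 3** *Let $\delta\in(0,1)$ and set*
$$\beta_T=2B^2+300\gamma_T\log^3(T/\delta),\qquad\ell_T=\log(8T^2/\delta),\qquad\eta=\max\{\kappa/2,\nu\}.$$
*With probability at least $1-\delta$, for every integer $T$ with $n_0<T\le N$,*
$$R_T\lesssim\frac B\eta\sqrt{T\big[B^2+(\ell_T+C)\gamma_T\big]}\lesssim\frac B\eta\sqrt{T(\beta_T+C)\gamma_T}.\tag{3}$$
*In particular, for fixed $B$ and $\kappa$, we have $R_T=\mathcal O(\sqrt{T\beta_T\gamma_T})$ uniformly in $\delta$. For the squared exponential kernel and fixed $\delta$, we have $R_T=\mathcal O(\sqrt{T(\log T)^{d+2}})$, and therefore $R_T=\mathcal O(\sqrt{T(\log T)^{d+4}})$.*

We need two lemmas in order to sum (2). The first is deterministic. Its two parts are known from Srinivas et al. (2010) and Zhdanov and Kalnishkan (2013), and one calculation proves both.

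**Lemma 4** *For any points and observations,*
$$\sum_{t\le T}\frac{s_t^2}{v_t}\le2\gamma_T,\qquad\sum_{t\le T}\frac{(\varepsilon_t-e_t)^2}{v_t}\le B^2+\sum_{t\le T}\frac{\varepsilon_t^2}{\sigma^2}.$$

**Proof** Fix the points and let $A=\mathbf K_T+\sigma^2I$. For every $\mathbf y\in\mathbb R^T$, the chain rule gives $\mathcal N(\mathbf y\mid0,A)=\prod_t\mathcal N(y_t\mid m_t,v_t)$. Setting $\mathbf y=0$, and then comparing exponents for general $\mathbf y$, we get
$$\det A=\prod_tv_t,\qquad Q:=\mathbf y^\top A^{-1}\mathbf y=\sum_t\frac{(y_t-m_t)^2}{v_t}.$$
The first claim follows from $s_t^2/v_t=1-\sigma^2/v_t\le\log(v_t/\sigma^2)$.

For the second, put $w=A^{-1}\mathbf y$, so that $Q=w^\top\mathbf y=w^\top\mathbf K_Tw+\sigma^2\|w\|^2$. The reproducing property and the Cauchy–Schwarz inequality give
$$Q=\Big\langle f,\sum_tw_tk(x_t,\cdot)\Big\rangle_k+w^\top\varepsilon\le\sqrt{B^2+\|\varepsilon\|^2/\sigma^2}\,\sqrt Q .$$
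Since $y_t-m_t=\varepsilon_t-e_t$, the claim follows. ■

The second lemma consists of standard Chernoff bounds. Part (c) follows Maurer (2003).

**Lemma 5** *Let $b=1+\rho^2$. With probability at least $1-\delta$, (a) holds for all $T\ge1$, and (b) and (c) hold for all $T>n_0$:*
$$\begin{aligned}
&\text{(a)}\quad|\varepsilon_T|\le\rho\sqrt{2\ell_T},\\
&\text{(b)}\quad\sum_{t\le T}\frac{\varepsilon_te_t}{v_t}\le\frac14\sum_{t\le T}\frac{e_t^2}{v_t}+\frac{2\rho^2}{\sigma^2}\ell_T,\\
&\text{(c)}\quad\eta(T-n_0)\le\sum_{n_0<t\le T}(\varepsilon_t+\kappa/2)^++\sqrt{2bT\ell_T}.
\end{aligned}$$

**Proof** Fix $T$. If adapted variables $X_t$ satisfy $\mathbb E_{t-1}e^{X_t}\le1$, then by Markov's inequality their sum over a fixed range exceeds $\ell_T$ with probability at most $e^{-\ell_T}$.

For (a), apply this to each of the single terms $\pm\varepsilon_T\sqrt{2\ell_T}/\rho-\ell_T$, using (1).

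For (b), take $X_t=h_t\varepsilon_t-\rho^2h_t^2/2$ with $h_t=\sigma^2e_t/(2\rho^2v_t)$, which is determined by the past. Multiply the resulting bound by $2\rho^2/\sigma^2$ and use $\sigma^2\le v_t$.

For (c), let $W_t=(\varepsilon_t+\kappa/2)^+$. It dominates both $\varepsilon_t+\kappa/2$ and $\varepsilon_t^+$, so $\mathbb E_{t-1}W_t\ge\eta$. Also $\mathbb E_{t-1}W_t^2\le b$. Since $e^{-u}\le1-u+u^2/2$ for $u\ge0$,
$$\mathbb E_{t-1}e^{-\theta W_t}\le e^{-\theta\eta+\theta^2b/2}\qquad(\theta>0).$$
Take $X_t=\theta(\eta-W_t)-\theta^2b/2$ for $n_0<t\le T$, with $\theta=\sqrt{2\ell_T/(bT)}$.

The total failure probability is at most $\sum_T4e^{-\ell_T}=\pi^2\delta/12<\delta$. ■

**Proof of Theorem 3** Work on the event of Lem. 5 and let $n_0<T\le N$. We first turn the square-loss bound of Lem. 4 into a bound on the prediction errors, as in Abbasi-Yadkori et al. (2012). Expanding the square,
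$$\begin{aligned}
\sum_{t\le T}\frac{e_t^2}{v_t}&\le B^2+2\sum_{t\le T}\frac{\varepsilon_te_t}{v_t}+\sum_{t\le T}\frac{\varepsilon_t^2}{\sigma^2}\cdot\frac{s_t^2}{v_t}\\
&\le B^2+\frac12\sum_{t\le T}\frac{e_t^2}{v_t}+\frac{4\rho^2}{\sigma^2}\ell_T(1+\gamma_T)&&\text{by (a), (b) and Lem. 4.}
\end{aligned}$$
As $v_t\le1+\sigma^2$, this and Lem. 4 give
$$\sum_{t\le T}e_t^2\lesssim B^2+\ell_T\gamma_T,\qquad\sum_{t\le T}s_t^2\lesssim\gamma_T.\tag{4}$$

Now sum (2) over $n_0<t\le T$. The increments telescope to $y_T^{\max}-y_{n_0}^{\max}$, which is at most $2B+2\rho\sqrt{2\ell_T}$ by (a). By (c) and the Cauchy–Schwarz inequality,
$$\eta(T-n_0)\le\sqrt{2bT\ell_T}+2B+2\rho\sqrt{2\ell_T}+\sqrt{T\sum_{t\le T}e_t^2}+\lambda\sqrt{T\sum_{t\le T}s_t^2}.$$
Using (4), $\lambda^2\le C+\ell_T$ and $\eta n_0\le(1+\rho)n_0\lesssim1$, we obtain
$$\eta T\lesssim\sqrt{T\big[B^2+(\ell_T+C)\gamma_T\big]}.\tag{5}$$

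Since $R_T\le2BT$, the first bound in (3) follows. The second follows from $1\lesssim\gamma_T$ and $B^2+\ell_T\lesssim\beta_T$, which holds for $T\ge2$. For fixed $\kappa$, the term $C$ is absorbed because $1\lesssim\beta_T$. Substituting $\gamma_T=\mathcal O((\log T)^{d+1})$ in the first bound gives the squared exponential rate. ■

**Counting conventions.** Nguyen et al. count iterations after the initial design. Replacing $T$ by $T+n_0$ changes only constants when $T\ge2$, because $\det A=\prod_tv_t$ gives $\gamma_{T+n_0}\le\gamma_T+n_0\gamma_1$. A single iteration costs at most $2B\le\sqrt{2\beta_1}$. The same estimate covers the one extra evaluation made if the threshold is tested after evaluating, as in their pseudocode.

**Dependence on the threshold.** For Gaussian noise, $\eta\ge\sigma/\sqrt{2\pi}$. The threshold then enters (3) only through $\sqrt{\beta_T+C}$, as in the original analysis. This remains true for any noise satisfying (1) with conditional variance $\sigma^2$. Indeed, (1) gives $\mathbb E_{t-1}\varepsilon_t^4\le16\rho^4$, so Hölder's inequality gives $\mathbb E_{t-1}\varepsilon_t^+=\frac12\mathbb E_{t-1}|\varepsilon_t|\ge\sigma^3/(8\rho^2)$.

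**Scope.** Like the original statement, Theorem 3 concerns the evaluations made before stopping. For the squared exponential kernel, (5) also shows that $N$ is finite on the same event. The theorem makes no claim about $\kappa=0$, and it does not certify that the returned point is nearly optimal.

## 5. Examples

This section is not needed for the proof. It explains the factor $B/\eta$ in (3), which is absent from the last display in the proof of Nguyen et al.:
$$R_T\le\sqrt{\frac{2T\gamma_T}{\log(1+\sigma^{-2})}}\Big[\sqrt{3(\beta_T+1+C)}+\sqrt{\beta_T}\Big].\tag{6}$$
Both examples have $\sigma=\rho=1$, a fixed $\delta$, and a squared exponential kernel on at most three points. Thus $\gamma_T\le\frac32\log(1+T)$.

### 5.1. The Constant Must Depend on the Norm

Fix $\kappa$ and any noise satisfying (1), for instance $\mathcal N(0,1)$. Let $\mathcal X=\{-1,0,1\}$ and $k(x,x')=(3/4)^{(x-x')^2}$. For a large integer $T$, put $M=T^2$, $f(\pm1)=-M$ and $f(0)=0$. Then $B$ is a fixed multiple of $M$. Initialize with ten evaluations at each of $\pm1$.

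Suppose that only $\pm1$ have been sampled, $n_\pm\in[10,T]$ times, with vector of sample means $\bar{\mathbf y}$. With $q=(3/4)^4$, the posterior mean is
$$\mu(x)=\big(k(x,1),\,k(x,-1)\big)G^{-1}\bar{\mathbf y},\qquad G=\begin{pmatrix}1+1/n_+&q\\q&1+1/n_-\end{pmatrix}.$$
The vector $w=G^{-1}(1,1)^\top$ has positive entries and satisfies $(1+1/n_\pm)w_\pm+qw_\mp=1$. Hence $\frac12\le w_\pm\le1$ and $w_++w_-\ge2/(1.1+q)>1.4$. Without noise we would therefore have
$$\mu(\pm1)=-M+\frac{Mw_\pm}{n_\pm}\ge-M+\frac T2,\qquad\mu(0)=-\tfrac34M(w_++w_-)\le-1.05M .$$

With probability tending to one, $\max_{t\le T}|\varepsilon_t|\le\log T$. On this event the noise changes these means by $\mathcal O(\log T)$, since $\|G^{-1}\|\le1/(1-q)$, and the incumbent is $-M+\mathcal O(\log T)$. EI always lies between $(\mu-y^{\max})^+$ and $(\mu-y^{\max})^++1$. For large $T$ it is therefore above $1$ at $\pm1$ and at most $1$ at $0$.

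By induction, the algorithm makes $T$ evaluations without visiting $0$, so $R_T=MT$. The right side of (6) is only $\mathcal O(M\sqrt{T\log T})$. Thus (6) fails, even after multiplication by any constant independent of $B$.

### 5.2. The Factor $1/\kappa$ Occurs for Degenerate Noise

Let $\varepsilon_t\equiv0$, which is bounded by $\sigma$. Take $\mathcal X=\{0,1\}$, $k(0,1)=\frac12$ and $f=2Mk(1,\cdot)$. Then $f(0)=M$ and $f(1)=B=2M$. Let $M$ be large, set $\kappa=\phi(M/2)$, and initialize with eight evaluations at $0$.

Write $\tau(z)=\mathbb E(z+Z)^+$. For $z\ge0$ we have $\phi(z+2)\le\tau(-z)\le\phi(z)$, where the lower bound comes from the event $z+1\le Z\le z+2$. If $t\ge9$ and all earlier evaluations were at $0$, then
$$\alpha_t^{\mathrm{EI}}(0)=\frac{\tau(-M/\sqrt t)}{\sqrt t},\qquad\alpha_t^{\mathrm{EI}}(1)\le\tau(-M/2)\le\kappa .$$
For $3\le\sqrt t\le M$, the first value is at least $\phi(M/3+2)/M>\kappa$. For $M<\sqrt t\le1/(13\kappa)$, it exceeds $\kappa$ because $\tau(-1)>1/13$.

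The first $T=\lfloor(13\kappa)^{-2}\rfloor$ evaluations are therefore all at $0$, and $R_T=MT\ge M\sqrt T/(14\kappa)$. Here $B$, $C$, $\beta_T$ and $\gamma_T$ are bounded by powers of $\log(1/\kappa)$. So (3), with $\eta=\kappa/2$, is attained up to logarithmic factors.

## 6. Conclusion

The regret rate for thresholded EI over the best-observed value follows by summing the increments of the incumbent. No confidence band and no estimate at the optimum are needed. The proof uses only that each selected point has EI at least $\kappa$, so it applies unchanged when the acquisition function is maximized inexactly.
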